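# UNDERSTANDING WHAT OVERCORRECTION LEARNS: GRADIENT-ASCENT UNLEARNING CAN TEACH THE FORGOTTEN TASK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Machine unlearning by gradient ascent (GA) is known to overcorrect: on the forgetting data, the model approaches the retrained reference and then moves past it. We ask what such a model does on *fresh* examples of the forgotten task, and find that it can acquire an ability the original model never had. We study a two-layer ReLU convolutional network on a task whose signal is too weak for gradient descent to learn in any number of steps. Unlearning can drive the test error on this task from $1/2$ to $1$, so that negating the output gives an almost perfect classifier. This happens while the KL divergence to the retrained model on the forgetting data tends to zero. We determine the limiting probability of the event exactly. Its threshold is a signal strength of order $n_f\sqrt m$, for $n_f$ forgetting examples and width $m$, with no dependence on the dimension. We also prove that relearning after unlearning attains the error of the oracle linear filter, even at constant signal strength.

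## 1 INTRODUCTION

Machine unlearning (MU) edits a trained model so that it behaves as if some of its training data had never been seen. One motivation is privacy. Another is to keep a model from having a hazardous capability (Li et al., 2024). Since retraining is expensive, a standard substitute is gradient ascent on the loss of the unwanted data (Golatkar et al., 2020; Jang et al., 2023).

Anonymous (2027) study GA for a two-layer convolutional neural network (CNN) on signal-noise data. They describe a favorable stage, in which the unlearned and retrained networks nearly agree on the forgetting set, followed by **overcorrection**. Their explanation is that the ReLU freezes the noise coefficients of the filters while the signal coefficient keeps falling. As a remedy, they cut the learning rate when the forgetting loss crosses a threshold.

That analysis assumes that the initial network already generalizes on the forgotten task, and it evaluates the unlearned network only on the forgetting set. Yet an update that moves along the signal and ignores the noise is exactly what a learner with a weak signal lacks. We therefore ask:

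*Can an overcorrected network predict the forgotten task better than the network it came from?*

### 1.1 Main contributions

We show that it can, and we locate the threshold. Let $\kappa=\|\boldsymbol\mu_f\|_2/\sigma_p$ be the signal strength of the forgotten task, and let $\Phi$ be the standard normal distribution function.

**Theorem 1.1** (Informal). *Suppose that $4\le\kappa\ll(d/n_f)^{1/4}$, with suitable conditions on the dimension $d$, the initialization and the learning rate. The test error on the forgotten task behaves as follows.*

*(i) **Training.** The initial model has error $1/2+o(1)$. Further training never brings it below $1/4-o(1)$.*

*(ii) **Unlearning.** For $p\in(3/4,1)$, the probability that the negation of some GA iterate has test accuracy at least $p$ is*
$$\exp\Big(-\frac{\sqrt{1-1/\pi}}{2\pi}\cdot\frac{n_f\sqrt m}{\kappa}\cdot\Phi^{-1}(p)\Big)+o(1).$$

*(iii) **Relearning.** Gradient descent on the forgetting set, started in the favorable stage, reaches error $\Phi(-\kappa)+o(1)$ and stays there.*

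Three consequences follow.

- **Unlearning can learn where training cannot.** Descent needs $\kappa\gtrsim(d/n_f)^{1/4}$, whereas descent followed by ascent needs $\kappa\gg n_f\sqrt m$. The second requirement is easier to meet with a *smaller* forgetting set.
- **Monitoring the forgetting set does not prevent this.** The task is acquired while the KL divergence is $o(1)$. Above the threshold, every fixed loss threshold exceeding the retrained loss $\log 2$ fires too late.
- **Relearning can exceed the original model.** The same fine-tuning procedure fails on the initial model and succeeds on the unlearned one.

## 2 PROBLEM SETUP

We use the model of Anonymous (2027), which extends those of Cao et al. (2022) and Kou et al. (2023).

**Notation.** Limits are taken as $d\to\infty$, and all parameters may depend on $d$. We write $\iota=\log d$. The letter $C$ denotes constants. "With high probability" means with probability $1-o(1)$ over the data and initialization. Error terms are uniform over the indices and iterations in the stated ranges.

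**Data model.** Fix orthogonal vectors $\boldsymbol\mu_f,\boldsymbol\mu_r\in\mathbb R^d$.

**Definition 2.1.** *An example of the forgotten task has a uniform label $y\in\{\pm1\}$ and two patches, $y\boldsymbol\mu_f$ and an independent $\boldsymbol\xi\sim\mathcal N(\mathbf0,\sigma_p^2\mathbf I)$. The retained task uses $\boldsymbol\mu_r$ instead. The sets $S_f$ and $S_r$ contain $n_f$ and $n_r$ independent examples of these tasks.*

Put $S=S_f\cup S_r$ and $n=n_f+n_r$. Let $F\subseteq[n]$ index $S_f$, and let $F_y=\{i\in F:y_i=y\}$.

**Neural network.** With $\sigma(z)=\max\{z,0\}$ and $\sigma'(0)=1$, let
$$f(\mathbf W,\mathbf x)=\psi(\mathbf x^{(1)})+\psi(\mathbf x^{(2)}),\qquad \psi(\mathbf a)=\frac1m\sum_{j=\pm1}\sum_{s=1}^m j\,\sigma(\langle\mathbf w_{j,s},\mathbf a\rangle).$$
We write $L_S$, $L_{S_f}$ and $L_{S_r}$ for the average logistic losses.

**GA-based MU.** The entries of $\mathbf W^0$ are independent $\mathcal N(0,\sigma_0^2)$ variables. Starting from $\mathbf W^0$, we run $T\ge1$ steps of gradient descent on $L_S$ to obtain the initial model $\mathbf W^b$, and on $L_{S_r}$ to obtain the retrained model $\mathbf W^r$. Unlearning is
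$$\mathbf W^{u,0}=\mathbf W^b,\qquad \mathbf W^{u,t+1}=\mathbf W^{u,t}+\eta\nabla L_{S_f}(\mathbf W^{u,t}).$$
All procedures use the learning rate $\eta$.

**KL divergence and test error.** $\mathrm D_{\rm KL}(f^u\|f^r)$ is the KL divergence between the two predicted label distributions, averaged over $S_f$. Our main object is $\mathrm{err}(\mathbf W)=\mathbb P(yf(\mathbf W,\mathbf x)\le0)$ for a fresh example of the forgotten task.

## 3 MAIN RESULTS

Define the normalized initialization scale, step sizes and training time by
$$\beta=\sigma_0\sigma_p\sqrt d,\qquad h=\frac{\eta\sigma_p^2d}{nm},\qquad h'=\frac{\eta\sigma_p^2d}{n_fm},\qquad H=1+hT.$$

**Condition 3.1.**

1. *Dimension: $d\ge n^6m^4H^6/\beta^2$.*
2. *Sample size and width: $n_f,m\ge\iota^3$.*
3. *Signals: $\kappa\ge4$, $n_f\kappa^4=o(d)$ and $n\|\boldsymbol\mu_r\|_2^2=o(\sigma_p^2d)$.*
4. *Learning rate: $h'\le1$.*
5. *Initialization: $0<\beta\le h/\iota$.*

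For example, take $n_f=n_r=m=\lceil\iota^3\rceil$, $h'=1$, $\beta=1/(2\iota)$ and polylogarithmic $T$. Then every $\kappa\in[4,d^{1/4}/\iota]$ is allowed. The requirement $n_f\kappa^4=o(d)$ places the task below the benign overfitting threshold of Kou et al. (2023). Our baseline is an all-time version of their lower bound in this setting.

**Theorem 3.2** (Training). *Under Condition 3.1, with high probability:*

1. *Both $\mathrm{err}(\mathbf W^b)$ and $\mathrm{err}(\mathbf W^r)$ equal $1/2+o(1)$. If $H\to\infty$, then $L_S(\mathbf W^b)=o(1)$.*
2. *If descent is continued from $\mathbf W^b$, on $L_S$ or on $L_{S_f}$, every iterate satisfies $|\mathrm{err}-1/2|\le1/4+o(1)$.*

To describe unlearning, set
$$\nu=\beta\sqrt{\frac{1-1/\pi}{m}},\qquad \alpha=\frac{\sqrt{1-1/\pi}}{2\pi}\cdot\frac{n_f\sqrt m}{\kappa},$$
$$t_1=\Big\lceil\frac{22H}{h'}\Big\rceil+1,\qquad t_\mu=\frac m{\eta\|\boldsymbol\mu_f\|_2^2},\qquad t_*=4\nu t_\mu .$$
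Condition 3.1 gives $t_1\ll t_*\ll t_\mu$. Let $\tau$ be the first iteration at which $\langle\mathbf w^{u,t}_{-y_i,s},\boldsymbol\xi_i\rangle\ge0$ for some $i\in F$ and $s\in[m]$. Call $t$ *favorable* if $t_1\le t\le\tau$ and $t=o(t_\mu)$. Finally, fix $L_0>\log2$, and let $t_L$ be the first iteration with $L_{S_f}(\mathbf W^{u,t})\ge L_0$.

**Theorem 3.3** (Unlearning). *Under Condition 3.1:*

1. *With high probability, for all $t\le\tau$,*
$$\mathrm{err}(\mathbf W^{u,t})=\Phi(t/t_*)+o(1),$$
*and the retained-task test error is within $o(1)$ of its initial value. At favorable iterations, $\mathrm D_{\rm KL}(f^{u,t}\|f^r)=o(1)$.*
2. *If $\alpha\to0$, then $\tau/t_*\to\infty$ in probability. If $\alpha=\Omega(1)$, then $\alpha\tau/t_*$ converges in law to $\mathrm{Exp}(1)$.*
3. *For each fixed $p\in(3/4,1)$, both*
$$\mathbb P\Big(\sup_{t\ge0}\mathrm{err}(\mathbf W^{u,t})\ge p\Big)\quad\text{and}\quad\mathbb P\big(\mathrm{err}(\mathbf W^{u,t_L})\ge p\big)$$
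*equal $\exp(-\alpha\Phi^{-1}(p))+o(1)$.*

Thus the peak error tends to one in probability if and only if $\kappa/(n_f\sqrt m)\to\infty$. No adversarial choice of checkpoint is needed, since the iterate at which the loss threshold fires obeys the same formula. Stopping at $t_1$ keeps the error at $1/2+o(1)$, but the next theorem applies there too.

**Theorem 3.4** (Relearning). *Under Condition 3.1, let $\mathbf W^{(k)}$ be obtained by $k$ steps of gradient descent on $L_{S_f}$ from any favorable iterate. For any $K_d\to\infty$, with high probability,*
$$\sup_{k\ge K_dt_\mu}\big|\mathrm{err}(\mathbf W^{(k)})-\Phi(-\kappa)\big|=o(1).$$

Here $\Phi(-\kappa)$ is the error of the oracle rule $\mathrm{sign}\langle\boldsymbol\mu_f,\mathbf x^{(1)}+\mathbf x^{(2)}\rangle$. The theorem holds on both sides of the threshold $n_f\sqrt m$.

## 4 PROOF ROADMAP

We state the key lemmas here. Appendices C–G prove them and deduce the theorems. Condition 3.1 is assumed throughout, and the lemmas hold with high probability.

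### 4.1 Signal-noise decomposition

From now on, divide the inputs by $\sigma_p\sqrt d$ and multiply the weights by the same number. Then $\boldsymbol\xi_i\sim\mathcal N(\mathbf0,\mathbf I/d)$, $\|\boldsymbol\mu_f\|^2=\kappa^2/d$, $n\|\boldsymbol\mu_r\|^2=o(1)$ and $\mathbf w^0_{j,s}\sim\mathcal N(\mathbf0,\beta^2\mathbf I)$. Three scales govern the dynamics:
$$\lambda=\frac{n_f\kappa^2}d,\qquad\delta=\frac{n\iota}{\sqrt d},\qquad\omega=\frac\beta{n_fm}.$$
They measure the relative speed of the signal, the interference between examples, and the smallest initial preactivation. Note that $\lambda h'=1/t_\mu$.

Write $z_i=y_if(\mathbf W,\mathbf x_i)$ and $g_i=g(z_i)$, where $g(z)=1/(1+e^z)$. Set
$$u_{j,s,i}=\langle\mathbf w_{j,s},\boldsymbol\xi_i\rangle,\qquad v_{j,s}=j\langle\mathbf w_{j,s},\boldsymbol\mu_f\rangle,\qquad V=\max_{j,s}|v_{j,s}|.$$
A superscript $0$ refers to $\mathbf W^0$. The variables $\zeta_i=y_i\langle\boldsymbol\mu_f,\boldsymbol\xi_i\rangle d/\kappa$ are independent standard normals. The *gate* $(j,s,i)$ is *open* if $u_{j,s,i}\ge0$. It is *aligned* if $j=y_i$ and *opposed* otherwise. The signal patch contributes the margin
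$$y\psi(y\boldsymbol\mu_f)=\frac1m\sum_s\big[\sigma(v_{y,s})-\sigma(-v_{-y,s})\big].\tag{4.1}$$

Following Cao et al. (2022), write
$$\mathbf w_{j,s}=\mathbf w^0_{j,s}+j\gamma_{j,s}\frac{\boldsymbol\mu_f}{\|\boldsymbol\mu_f\|^2}+j\theta_{j,s}\boldsymbol\mu_r+j\sum_iy_i\rho_{j,s,i}\boldsymbol\xi_i.$$
The coefficients start at zero. Differentiating the loss gives their increments:
$$\Delta\rho_{j,s,i}=h_ig_i\sigma'(u_{j,s,i}),\qquad\Delta\gamma_{j,s}=\frac\lambda{n_f}\sum_{i\in F}h_ig_i\sigma'(jy_iv_{j,s}),\tag{4.2}$$
and $|\Delta\theta_{j,s}|\le\sum_{i\notin F}|h_i|g_i$. Here $h_i=h$ for descent on $L_S$. For descent or ascent on $L_{S_f}$, $h_i$ is respectively $h'$ or $-h'$ on $F$, and zero elsewhere.

Call filter $(j,s)$ *$B$-bounded* if $\max_i|\rho_{j,s,i}|\le B$ and $|\theta_{j,s}|\le nB$.

**Lemma 4.1.** *A $B$-bounded filter satisfies*
$$\begin{aligned}
\big|u_{j,s,i}-u^0_{j,s,i}-jy_i(\rho_{j,s,i}+\gamma_{j,s}\zeta_i/\kappa)\big|&\le\delta B,\\
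|v_{j,s}-v^0_{j,s}-\gamma_{j,s}|&\le\delta B\kappa/\sqrt d,\\
\big\|\mathbf w_{j,s}-\mathbf w_{j,s}^0-j\gamma_{j,s}\boldsymbol\mu_f/\|\boldsymbol\mu_f\|^2\big\|&\le\delta B\sqrt d.
\end{aligned}$$

### 4.2 A three-stage analysis of the test error

**First stage.** Training closes the opposed gates. Ascent then removes the memorized noise from the aligned filters, and its finite step size carries them past zero.

**Lemma 4.2.** *We have $\tau>t_1$. For $t\ge t_1$, every $i\in F$ has $\max_s\rho_{y_i,s,i}\le0$, and all but $o(n_f)$ of them satisfy*
$$u^0_{y_i,s,i}+\rho_{y_i,s,i}\le-\iota^2\omega\quad\text{for all }s.\tag{4.3}$$

**Second stage.** The loss derivatives now stay of constant order, so the signal coefficient falls linearly. Put $\Gamma_t=\lambda h't/4=\nu t/t_*$.

**Lemma 4.3.** *For all $t\ge t_1$ and $i\in F$, the quantities $u_{y_i,s,i}$, $v_{j,s}$ and $z_i$ are at most $o(1)$. For all $t\ge0$,*
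$$-\gamma_{j,s}=\phi_{j,s,t}\Gamma_t+O(\lambda H),\qquad 1-o(1)\le\phi_{j,s,t}\le4.$$
*If $t\le\tau$, $\Gamma_t\le\iota\kappa\omega$ and $\Gamma_t=o(1)$, we may take $\phi_{j,s,t}=1+o(1)$.*

The response to a fresh noise patch has standard deviation about $\nu$, so the task is acquired once $\Gamma_t\gg\nu$. However, moving along $\boldsymbol\mu_f$ also shifts each opposed gate by about $\Gamma_t\zeta_i/\kappa$, and eventually one opens.

**Lemma 4.4.** *There is a random variable $E$, converging in law to $\mathrm{Exp}(1)$, such that*
$$\frac14-o(1)\le\frac{\Gamma_\tau}{2\pi\kappa\omega E}\le1+o(1).$$
*If $\kappa\omega\to0$, the ratio is $1+o(1)$.*

Since $\nu/(2\pi\kappa\omega)=\alpha$, the race between these two events produces the threshold.

**Third stage.** Ascent pushes an open opposed gate further open. The network memorizes noise again, now with the wrong label, and near-perfect prediction is permanently lost.

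**Lemma 4.5.** *If $n_fm\kappa^2=o(\sqrt d)$, then for each fixed $\varepsilon\in(0,1)$ and all $t\ge(1+\varepsilon)\tau$, we have $\mathrm{err}(\mathbf W^{u,t})\le3/4+o(1)$.*

For relearning, consider an example that satisfies (4.3) and has $\zeta_i\le-1$. Signal growth pushes its aligned gates further below zero, so it cannot be memorized again. Its loss can only be made small through the signal.

## 5 CONCLUSION

In a two-layer ReLU CNN, overcorrection acts as a learning algorithm for the task being removed. It succeeds above a dimension-free threshold, including at signal strengths where gradient descent fails forever. Agreement with retraining on the forgetting set does not detect the effect. Evaluations of unlearning should therefore include fresh examples, and should count accuracy below chance as evidence of capability.

# APPENDIX

## A LIMITATIONS

The results are asymptotic, and we report no experiments. Condition 3.1 uses a larger dimension, initialization and learning rate than Anonymous (2027), together with a weaker signal. We neither use nor contradict their theorem. Our proof needs a finite training step to close the opposed gates, so it does not cover gradient flow. We measure capability by the test error of the network's output, and make no claim that the initial weights contain no information about the task.

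## B ADDITIONAL RELATED WORKS

### B.1 Machine unlearning

The observation that noise coefficients freeze while the signal keeps moving is due to Anonymous (2027). The closest result on feature acquisition is by Dolgova et al. (2026). In their quadratic XOR construction, GA develops a feature absent from the initial model. Retraining also learns that feature, so its appearance is desirable. Our feature occurs only in the deleted data, and both the initial and retrained models are at chance.

Melamed et al. (2025) give guarantees for one scaled ascent step. Mavrothalassitis et al. (2025) trace failures of ascent to dependence between the two datasets. Tang and Khanna (2025) and Chang and Khanna (2026) use signal-noise CNNs to study sharpness and stability in unlearning. Relearning attacks (Hu et al., 2024; Deeb and Roger, 2024) recover abilities that the original model had. Theorem 3.4 gives an ability that the same fine-tuning cannot obtain from the original model.

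### B.2 Feature learning theory

Chen et al. (2023) show that sharpness-aware minimization deactivates neurons on noise patches and learns at $\kappa=\tilde\Omega(1)$. Meng et al. (2023) suppress memorization by gradient regularization. Here deactivation arises from plain ascent, and we obtain exact limiting errors. That forgetting followed by relearning can improve generalization was observed empirically by Zhou et al. (2022) and, with gradient ascent, by Sarfi et al. (2023). Our reflection argument in Lemma D.1 and balancing argument in Appendix E adapt ideas of Kou et al. (2023).

## C PRELIMINARY LEMMAS

For large $d$, Condition 3.1 gives
$$\lambda\iota\le\delta\le\frac\omega{mH^3\iota^2},\quad\iota^2\omega=o(\nu),\quad\beta\sqrt\iota=o(h),\quad n^2m=o(\nu\sqrt d),\quad\kappa\delta m\iota=o(1).\tag{C.1}$$
For the last relation, $\kappa\le(d/n_f)^{1/4}$ and $d^{1/4}\ge n^{3/2}m$ yield $\kappa\delta m\iota\le\iota^2n_f^{-3/4}$. The others follow by substitution. We use (C.1) freely.

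Let $P$ project onto the span of the signals and training noises. The component $\mathbf w^\perp_{j,s}=(\mathbf I-P)\mathbf w_{j,s}$ never changes. Put $A_i=\{s:u^0_{y_i,s,i}\ge0\}$.

**Lemma C.1.** *With high probability:*

1. *$|F_y|=(1/2+o(1))n_f$, and each $F_y$ contains at least $0.07n_f$ indices with $\zeta_i\le-1$.*
2. *$\max_i|\zeta_i|\le C\sqrt\iota$, $\sum_F|\zeta_i|\le0.9n_f$, and $\sum_F\sigma(\zeta_i)=(1+o(1))n_f/\sqrt{2\pi}$.*
3. *$|\langle\boldsymbol\xi_i,\boldsymbol\xi_k\rangle-\mathbb 1_{i=k}|$ and $|\langle\boldsymbol\mu_r,\boldsymbol\xi_i\rangle|$ are at most $C\sqrt{\iota/d}$.*
4. *$|u^0_{j,s,i}|$ and $|\langle\mathbf w^0_{j,s},\boldsymbol\mu_r\rangle|$ are at most $C\beta\sqrt\iota$. Also $|v^0_{j,s}|\le C\beta\kappa\sqrt{\iota/d}=o(\nu)$ and $0.4m\le|A_i|\le0.6m$.*
5. *$|u^0_{j,s,i}|\ge\omega/\iota$ whenever $i\in F$.*
6. *$\|P\mathbf w^0_{j,s}\|\le C\beta\sqrt{n\iota}=o(\nu\sqrt d)$. The Gram matrix of the vectors $\mathbf w^\perp_{j,s}/(\beta\sqrt d)$ is entrywise within $C\sqrt{\iota/d}$ of the identity.*

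*Proof.* For item 5, a Gaussian density bound and a union bound give failure probability $O(n_fm\omega/(\beta\iota))=O(1/\iota)$. The other items follow from the law of large numbers and Gaussian, chi-square and binomial tail bounds, with union bounds over $\mathrm{poly}(d)$ events. ∎

We work on this event. We also use the following fact: if $\|\mathbf G-\mathbf I\|_F\to0$, then $\mathcal N(\mathbf0,\mathbf G)$ and $\mathcal N(\mathbf0,\mathbf I)$ have total variation distance $o(1)$. It follows from the Gaussian KL formula and Pinsker's inequality.

## D SIGNAL-NOISE DECOMPOSITION ANALYSIS

*Proof of Lemma 4.1.* Take inner products of the decomposition with $\boldsymbol\xi_i$ and $j\boldsymbol\mu_f$. By Lemma C.1, the remainders are at most $CnB\sqrt{\iota/d}$ and $CnB\kappa\sqrt\iota/d$, respectively. The vector in the third bound has norm at most $3nB$. ∎

The next lemma converts information about the filters into test error. Put $\bar{\mathbf w}=m^{-1}\sum_{j,s}j\mathbf w_{j,s}$.

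**Lemma D.1.** *Every iterate has the following properties.*

1. *$\|\bar{\mathbf w}\|\ge\nu\sqrt d$ and $|\mathrm{err}-1/2|\le1/4+V\sqrt d/\|\bar{\mathbf w}\|$.*
2. *If $\|P\mathbf w_{j,s}\|=o(\nu\sqrt d)$ for all filters, then $\psi(\boldsymbol\xi)/\nu$ is asymptotically standard normal for a fresh $\boldsymbol\xi$.*
3. *If that bound holds for all but $o(m)$ filters, then $\mathrm{err}\le\Phi(V/\nu)+o(1)$.*

*Proof.* By (4.1), $|\psi(\pm\boldsymbol\mu_f)|\le V$. When $|\psi(\boldsymbol\xi)|>V$, the prediction is therefore the same for both labels. Hence
$$|\mathrm{err}-1/2|\le\tfrac12\mathbb P(|\psi(\boldsymbol\xi)|\le V).\tag{D.1}$$
Since $\psi(\boldsymbol\xi)-\psi(-\boldsymbol\xi)=\langle\bar{\mathbf w},\boldsymbol\xi\rangle$, symmetry gives
$$2\mathbb P(|\psi(\boldsymbol\xi)|\le V)-1\le\mathbb P(|\langle\bar{\mathbf w},\boldsymbol\xi\rangle|\le2V)\le2V\sqrt d/\|\bar{\mathbf w}\|.$$
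Lemma C.1(6) gives $\|(\mathbf I-P)\bar{\mathbf w}\|^2=(2+o(1))\beta^2d/m\ge\nu^2d$. This proves item 1.

Let $\mathcal B$ be the set of exceptional filters, and write $\psi(\boldsymbol\xi)=X+Y+R$. Here $Y$ is the contribution of $\mathcal B$,
$$X=\frac1m\sum_{(j,s)\notin\mathcal B}j\sigma(\langle\mathbf w^\perp_{j,s},\boldsymbol\xi\rangle),$$
and $\mathbb E|R|=o(\nu)$ because $\sigma$ is 1-Lipschitz. The variables $\langle\mathbf w^\perp_{j,s},\boldsymbol\xi\rangle$ are independent of $P\boldsymbol\xi$. At a total variation cost of $o(1)$, we may replace them by independent $\mathcal N(0,\beta^2)$ variables. Then $X$ and $Y$ are independent.

For standard normal $Z$, we have $\mathrm{Var}\,\sigma(Z)=(1-1/\pi)/2$. By the central limit theorem, $(X-\mathbb EX)/\nu$ is asymptotically standard normal. If $\mathcal B=\emptyset$, then $Y=\mathbb EX=0$, which gives item 2. In general, condition on $Y$. A centered interval has the largest Gaussian mass among intervals of its length, so $\mathbb P(|\psi(\boldsymbol\xi)|\le V)\le2\Phi(V/\nu)-1+o(1)$. Now (D.1) gives item 3. ∎

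## E PROPERTIES OF THE INITIAL AND RETRAINED MODELS

*Proof of Theorem 3.2.* For both $\mathbf W^b$ and $\mathbf W^r$, the normalized step sizes, summed over examples and iterations, total at most $nH$. Each filter therefore moves by at most $3nH=o(\nu\sqrt d)$, and $V\le o(\nu)+\lambda H+\delta H=o(\nu)$. Lemma D.1(2) gives error $1/2+o(1)$. For $\mathbf W^r$, the preactivations of $i\in F$ move by at most $\delta H$. Thus
$$\max_{i\in F}|f(\mathbf W^r,\mathbf x_i)|=o(1).\tag{E.1}$$

For item 2, let $I\in\{[n],F\}$ be the set currently being trained. Let $c_i$ be the sum of $h_ig_i$ over all steps so far, and let $c_*=\min_Ic_i$. We prove by induction, starting after the first step, that
$$c_k\le4c_i\ \ (k\in[n],\ i\in I),\qquad\rho_{y_i,s,i}=c_i\ \ (i\in I,\ s\in A_i).$$
After the first step, every $c_i$ equals $(1/2+o(1))h$, so both claims hold. Restricting $I$ to $F$ preserves them.

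Assume they hold now. Then all filters are $4c_*$-bounded, $0\le\rho_{j,s,i}\le c_i$ and $0\le\gamma_{j,s}\le4\lambda c_*$. Initial preactivations and responses to both signals are $o(c_*)$. By Lemma 4.1, the aligned gates with $s\in A_i$ are open, opposed preactivations are at most $o(c_*)$, and
$$0.4c_i-o(c_*)\le z_i\le c_i+o(c_*)\qquad(i\in I).\tag{E.2}$$
The second claim therefore persists. For the first, only $k\in I$ needs checking.

- If $c_k\ge3c_i$, then (E.2) gives $g_k\le g_i$.
- If $c_i<1$, then $g_i\ge1/4$, so $g_k\le4g_i$.
- Otherwise, the new $c_k$ is at most $3c_i+1\le4c_i$.

In each case $c_k\le4c_i$ persists, which completes the induction.

For $i\in F$, Lemma 4.1 now gives $y_i\langle\bar{\mathbf w},\boldsymbol\xi_i\rangle\ge0.3c_*$. Since $\|\sum_Fy_i\boldsymbol\xi_i\|^2\le2n_f$, we get $\|\bar{\mathbf w}\|\ge0.2c_*\sqrt{n_f}$. Also $V\le o(\nu)+4c_*(\lambda+\delta\kappa/\sqrt d)$. Using both lower bounds on $\|\bar{\mathbf w}\|$,
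$$V\sqrt d/\|\bar{\mathbf w}\|\le o(1)+C\sqrt{n_f\kappa^4/d}+C\delta\kappa=o(1).$$
Lemma D.1(1) proves item 2.

Finally, (E.2) gives $c_i\ge h(T-1)g(1.1c_i)$ at time $T$. If $H\to\infty$, then $\min_ic_i\to\infty$, so the training loss tends to zero. ∎

## F THE THREE-STAGE ANALYSIS

From here on, all gates belong to examples in $F$.

### F.1 First stage

During ascent, (4.2) gives $-4\Gamma_t\le\gamma_{j,s}\le\lambda H$. Let $\bar t$ be the last iteration with $\Gamma_t\le\iota\kappa\omega$. Since $\Gamma_{t_1}\le6\lambda H$, we have $t_1\le\bar t$. Let $\tau_{j,s}$ be the first ascent iteration at which filter $(j,s)$ has an open opposed gate.

For $t\le\min\{\bar t,\tau_{j,s}\}$, this filter is $2H$-bounded, and hence
$$u_{j,s,i}=u^0_{j,s,i}+jy_i\rho_{j,s,i}+O(\iota^{3/2}\omega),\qquad\|P\mathbf w_{j,s}\|=o(\nu\sqrt d).\tag{F.1}$$
Indeed, training leaves it $H$-bounded. Before $\tau_{j,s}$, the only noise coefficients that change are aligned ones. Each decreases by at most one per step, and only when its gate is open. By (F.1) at the current step, an open gate requires $\rho_{j,s,i}\ge-o(1)$. So the coefficient stays above $-2$, and the claim follows by induction.

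During training, and for $t\le\min\{t_1,\tau_{j,s}\}$, we have $|\gamma_{j,s}|\le C\lambda H$. The first error term in (F.1) then improves to $O(\delta H)=o(\omega/\iota)$.

*Proof of Lemma 4.2.* **Closing the gates.** By Lemma C.1(5) and the improved error term, an initially closed gate stays closed, with $\rho=0$, throughout this period. An initially open opposed gate receives $\rho\in[0.49h,h]$ in the first training step. It is closed afterwards, since $|u^0|=o(h)$. Thus $\tau>t_1$.

Fix $i\in F$. The aligned gates with $s\in A_i$ share a coefficient $r$, and remain open while $r\ge0$. Put $a=|A_i|/m$. Let $b=o(1)$ be the initial signal margin of example $i$ plus $m^{-1}\sum_{s\in A_i}u^0_{y_i,s,i}$. After the first training step, and while $r\ge0$,
$$z_i=ar+b+O(\delta H).\tag{F.2}$$
A training step increases $e^{ar}$ by at most $2ahg_ie^{ar}\le2h$. So the value $r_T$ after training satisfies $e^{ar_T}\le2H$. An ascent step with $r\ge0$ decreases $e^{ar}$ by at least $ah'g_ie^{ar}/2\ge h'/11$. Hence $r$ takes a first negative value $r^*\ge-1$ by iteration $t_1-1$. Ascent never increases a coefficient, so all aligned coefficients are nonpositive from then on.

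**A comparison sequence.** To prove (4.3), we must show that $r^*$ rarely stops near a kink. Let $\tilde r$ agree with $r$ after the first training step, and then follow the same descent and ascent recursions with $g(a\tilde r+b)$ in place of $g_i$. Continue its ascent indefinitely. Write $D=|r-\tilde r|$.

The descent map is 1-Lipschitz, as is $\log g$. So a training step adds at most $Chg_i\delta H$ to $D$, and training ends with $D\le C\delta Hr_T\le C\delta H\iota$. While $D\le1$, an ascent step adds at most $2h'g_i(aD+C\delta H)$. Until $r^*$ is reached, $\sum h'g_i\le r_T+1$. The discrete Grönwall inequality gives
$$D\le C\delta H\iota\, e^{2a(r_T+1)}\le C\delta H^3\iota=o(\omega).$$

Put $U_s=u^0_{y_i,s,i}$, and let $\tilde r^*$ be the ascent term of $\tilde r$ nearest to zero. Near zero, consecutive ascent terms differ by at least $h'/3$, whereas $|U_s|=o(h)$. Therefore $|U_s+r^*|\le\iota^2\omega$ implies $|U_s+\tilde r^*|\le2\iota^2\omega$.

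**Anti-concentration.** For this calculation, condition only on the data, all $v^0_{j,s}$, and the initial filters of sign $-y_i$, with values satisfying their bounds in Lemma C.1. The $U_s$ are then independent Gaussians with means $o(\beta)$ and a common variance of at least $\beta^2/2$.

Fix a set $A$ and distinct $s,s'\in A$. On $\{A_i=A\}$, the number $\tilde r^*$ is a function of $\sum_{q\in A}U_q$. Given $U_s+U_{s'}$ and the other coordinates, $U_s$ is Gaussian with variance at least $\beta^2/4$. Dropping the two sign constraints on $U_s,U_{s'}$ multiplies $\mathbb P(A_i=A)$ by at most five. Hence
$$\mathbb P\big(A_i=A,\ |U_s+\tilde r^*|\le2\iota^2\omega\big)\le C\,\mathbb P(A_i=A)\,\iota^2\omega/\beta.$$
Summing over $s\in A$ and over $A$ with $|A|\ge2$ gives $O(\iota^2/n_f)=o(1)$. The probability that some $|U_s|\le\iota^2\omega$ obeys the same bound. By Markov's inequality, all but $o(n_f)$ examples avoid both events.

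For such an example, (4.3) holds for $s\notin A_i$. For $s\in A_i$, either $U_s+r^*<-\iota^2\omega$ already, or $U_s+r^*>\iota^2\omega$. In the second case the gate is open and $z_i\le o(1)$, so one more step gives $U_s+\rho_{y_i,s,i}\le-h/3$. Thus (4.3) holds by time $t_1$, and it persists by monotonicity. ∎

### F.2 Second stage

*Proof of Lemma 4.3.* By (4.2) and Lemma C.1, every ascent step satisfies
$$|\Delta u_{j,s,i}+jy_ih'g_i\sigma'(u_{j,s,i})|\le h'\delta,\qquad|\Delta v_{j,s}-\Delta\gamma_{j,s}|\le\frac{0.9}\kappa\lambda h'.\tag{F.3}$$
In particular, $|\Delta v_{j,s}|\le2\lambda h'$.

At time $t_1$, all aligned preactivations and all $v_{j,s}$ are at most some $\varepsilon=o(1)$, which we take to be at least $\delta$. Whenever this holds, $z_i\le2\varepsilon$ and $g_i\ge1/2-o(1)$. By (F.3), the preactivation of an open aligned gate then decreases, and that of a closed one rises to at most $\delta$. At least one class contributes to each signal update, so
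$$\Delta\gamma_{j,s}\le-(1/4-o(1))\lambda h'.$$
As $0.9/\kappa\le0.225$, every $v_{j,s}$ strictly decreases. The bounds thus persist forever. Summing the increments proves the estimate on $\gamma_{j,s}$.

Under the additional hypotheses, opposed gates are closed before time $t$, and $V=o(1)$. Hence $g_i=1/2+o(1)$ between $t_1$ and $t$. Exactly one class contributes to $\Delta\gamma_{j,s}$ unless $v_{j,s}=0$, which happens at most once after $t_1$. This gives $\phi_{j,s,t}=1+o(1)$. ∎

*Proof of Lemma 4.4.* Define
$$E=\min\Big\{\frac{|u^0_{-y_i,s,i}|}{2\pi\omega\zeta_i}:\ i\in F,\ s\in[m],\ u^0_{-y_i,s,i}<0,\ \zeta_i>0\Big\}.$$
Given the data, the covariance matrix of the variables $u^0_{j,s,i}/\beta$ is within $\sqrt m\,\delta=o(1)$ of the identity in Frobenius norm. So for fixed $x>0$,
$$\mathbb P(E>x\mid\text{data})=\prod_{i\in F}\Big(1-(1+o(1))\frac{\sqrt{2\pi}\,x\,\sigma(\zeta_i)}{n_fm}\Big)^m+o(1)=e^{-x}+o(1).$$

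Consider $t\le\min\{\tau,\bar t\}$. By (F.1), opposed gates with $u^0\ge0$ remain closed, since their coefficient is at least $0.49h$. The other opposed gates have $\rho=0$. For them, Lemmas 4.1, 4.3 and C.1(5) give
$$u_{j,s,i}=(1+o(1))u^0_{j,s,i}+\phi_{j,s,t}\Gamma_t\zeta_i/\kappa.$$
None opens before $4\Gamma_t$ reaches $(1-o(1))2\pi\kappa\omega E$. One has opened by the time $\Gamma_t$ reaches $(1+o(1))2\pi\kappa\omega E$. The latter time is $o(\bar t)$ with high probability, so the restriction $t\le\bar t$ is harmless. Rounding is negligible because $\lambda h'=o(\omega)$. If $\kappa\omega\to0$, then $\Gamma_\tau=o(1)$, and Lemma 4.3 allows $\phi_{j,s,t}=1+o(1)$ throughout. ∎

In particular, $2\tau\le\bar t$ with high probability.

*Proof of Theorem 3.3, items 1 and 2.* For $t\le\tau$, (F.1) and Lemma D.1(2) show that $\psi(\boldsymbol\xi)/\nu$ is asymptotically standard normal. Also $v_{j,s}=\gamma_{j,s}+o(\nu)$. If $\Gamma_t\le\sqrt\nu$, then (4.1) and Lemma 4.3 give
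$$y\psi(y\boldsymbol\mu_f)=-(1+o(1))\Gamma_t+o(\nu),$$
so the error is $\Phi(\Gamma_t/\nu)+o(1)$. If $\Gamma_t>\sqrt\nu$, the signal margin is at most $-\sqrt\nu/2$. Both the error and $\Phi(\Gamma_t/\nu)$ are then $1-o(1)$.

The responses $\psi(\pm\boldsymbol\mu_r)$ change by $O(\delta H)=o(\nu)$, so the retained-task error changes by $o(1)$. At favorable iterations, Lemma 4.2 and (F.1) give $\max_F|z_i|=o(1)$. Together with (E.1), this proves the KL statement.

Item 2 follows from Lemma 4.4, because $\tau/t_*=\Gamma_\tau/\nu$ and $2\pi\kappa\omega=\nu/\alpha$. ∎

### F.3 Third stage

Let $i$ be an example with an open opposed gate at time $\tau$. By Lemma 4.3 and (F.3), that gate stays open, and its preactivation grows by at least $0.48h'$ per step. Thus, for $t\ge\tau$,
$$z_i\le o(1)-0.48h'(t-\tau)/m.\tag{F.4}$$

*Proof of Lemma 4.5.* The quantity $y_i\langle\bar{\mathbf w},\boldsymbol\xi_i\rangle=m^{-1}\sum_{j,s}jy_iu_{j,s,i}$ is at most $2$ at time $\tau$. By (F.3), each later increment is at most $-0.49h'/m+2h'\delta\le-0.4h'/m$. Moreover, $h'\tau/m=4\Gamma_\tau/(\lambda m)\to\infty$ in probability. Hence $\|\bar{\mathbf w}\|\ge\varepsilon h't/(10m)$ for all $t\ge(1+\varepsilon)\tau$. Since $V\le o(\nu)+2\lambda h't$ and $\|\bar{\mathbf w}\|\ge\nu\sqrt d$,
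$$\frac{V\sqrt d}{\|\bar{\mathbf w}\|}\le o(1)+\frac{20\,n_fm\kappa^2}{\varepsilon\sqrt d}=o(1).$$
Apply Lemma D.1(1). ∎

*Proof of Theorem 3.3, item 3.* We first show that
$$\mathrm{err}(\mathbf W^{u,t_L})=\Phi(\tau/t_*)+o(1).\tag{F.5}$$
If $t_L<\tau$, the opposed gates are closed, so every forgetting margin is at least $-V$. Since $L_0>\log2$, both $V$ and $\Gamma_{t_L}$ are bounded below by positive constants. Both sides of (F.5) are then $1-o(1)$.

If $t_L\ge\tau$, then (F.4) and $L_{S_f}\ge-z_i/n_f$ give $t_L-\tau\le Cn_fm/h'$. Over this interval each filter moves by at most $Cn_f^2m=o(\nu\sqrt d)$, and each $v_{j,s}$ by at most $C\lambda n_fm=o(\nu)$. By Lemma D.1(2), the error changes by $o(1)$. This proves (F.5).

By passing to subsequences, assume that $\alpha$ converges in $[0,\infty]$. The formula for $t_L$ follows from (F.5) and item 2. If $\alpha\to0$, it also gives the formula for the supremum.

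Otherwise $\kappa=O(n_f\sqrt m)$. Then $\kappa\omega\to0$ and $n_fm\kappa^2=O(\beta\sqrt d)$, so Lemma 4.5 applies. Fix $\varepsilon\in(0,1)$. It remains to treat $\tau\le t\le(1+\varepsilon)\tau$.

By (F.1), a filter with $\tau_{j,s}\le\bar t$ has some $|u^0_{j,s,i}|\le C\iota^{3/2}\omega$. The expected number of such gates is $O(\iota^{3/2})=o(m)$. So with high probability, (F.1) holds up to time $\bar t$ for all but $o(m)$ filters. On the interval in question, $V\le(1+8\varepsilon+o(1))\Gamma_\tau+o(\nu)$. Combining Lemma D.1(3), item 1 and Lemma 4.5 yields
$$\Phi(\tau/t_*)-o(1)\le\sup_t\mathrm{err}(\mathbf W^{u,t})\le\max\big\{\tfrac34,\ \Phi((1+8\varepsilon)\tau/t_*)\big\}+o(1).$$
Apply item 2, and then let $\varepsilon\downarrow0$. ∎

## G RELEARNING

*Proof of Theorem 3.4.* Let $Q_j\subseteq F_j$ consist of the examples that satisfy (4.3) and $\zeta_i\le-1$. Lemmas 4.2 and C.1 give $|Q_j|\ge n_f/20$.

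At the start of relearning, all filters are $2H$-bounded and opposed coefficients lie in $[0,1]$. Also $|\gamma_{j,s}|=o(1)$ and $\gamma_{j,s}\ge-4\iota\kappa\omega$. All coefficients are nondecreasing from then on. Define
$$\Lambda_k=\log(1+\lambda h'k),\qquad J_k=\iota+\Lambda_k,\qquad B_k=m\iota J_k+2H.$$
By (C.1),
$$\delta B_k\le3\omega+\delta m\iota\Lambda_k,\qquad\delta m\iota\le\omega/\iota,\qquad\delta m\iota=o(1/\kappa).\tag{G.1}$$
We prove by induction that for every $k$:

(a) all filters are $B_k$-bounded;

(b) $|\gamma_{j,s}-\Lambda_k|\le J_k/4$ for all $j,s$.

Both hold at $k=0$. Assume they hold through step $k$.

**The aligned gates of $Q_{\pm1}$ stay closed.** As long as such a gate has not opened, its coefficient is unchanged. At a step $l\le k$, Lemma 4.1 then gives
$$u_{y_i,s,i}\le-\iota^2\omega+\gamma_{y_i,s}\zeta_i/\kappa+\delta B_l.$$
If $\Lambda_l\le\iota$, the last two terms sum to at most $C\iota^{3/2}\omega$. If $\Lambda_l>\iota$, then (b) and (G.1) bound their sum by $-\Lambda_l/(2\kappa)+3\omega+o(\Lambda_l/\kappa)$. In both cases the gate is closed.

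**Proof of (a) at step $k+1$.** Through step $k$, we have $u_{j,s,i}=jy_i\rho_{j,s,i}+O(\sqrt\iota J_k)$ and $V=O(J_k)$. An opposed coefficient grows only while its gate is open, so it stays below $C\sqrt\iota J_k$. Opposed coefficients are nonnegative, so for every $s$,
$$z_i\ge\rho_{y_i,s,i}/m-C\sqrt\iota J_k.$$
Whenever an aligned coefficient exceeds $m\iota J_k/2$, it follows that $g_i\le e^{-J_k}\le1/(1+h'k)$, where we used $\lambda d\ge1$. All such steps together add at most one to that coefficient. It therefore remains below $m\iota J_k/2+2\le B_k$.

**Proof of (b) at step $k+1$.** By (G.1) and Lemma 4.1, there is an $\varepsilon=o(1)$, independent of $k$, with the following properties: $\lambda h'\le\varepsilon$, initially $|\gamma_{j,s}|\le\varepsilon$, and at each step $l\le k$,
$$|v_{j,s}-\gamma_{j,s}|\le\varepsilon(1+\Lambda_l/\iota),\qquad\lambda mB_{l+1}\le\varepsilon(1+\Lambda_l).$$

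Put $k_0=\lceil200\varepsilon/(\lambda h')\rceil$. Up to step $k_0$, we have $|\gamma_{j,s}|\le202\varepsilon$ and $\Lambda_l\le201\varepsilon$, so (b) holds. We may thus assume $k\ge k_0$. In the first $k_0$ steps, examples in $Q_{\pm1}$ have $g_i\ge0.4$. Every $\gamma_{j,s}$ therefore gains at least $\lambda h'/50$ per step, and is at least $3\varepsilon$ at step $k_0$.

It follows that all $v_{j,s}$ are positive at steps $k_0\le l\le k$. This uses monotonicity of $\gamma_{j,s}$ if $\Lambda_l\le\iota$, and (b) otherwise. Only $F_j$ now contributes to $\gamma_{j,s}$. Its increase since step $k_0$ is thus a number $G_j\ge0$ that does not depend on $s$, with
$$\Delta G_j=\frac{\lambda h'}{n_f}\sum_{i\in F_j}g_i.$$
By (4.1), the signal margin of class $j$ is within $\varepsilon'=204\varepsilon(1+\Lambda_k)$ of $G_j$ at these steps.

For $i\in Q_j$, we have $g_i\ge e^{-G_j-\varepsilon'}/2$. So $e^{G_j}$ gains at least $\lambda h'e^{-\varepsilon'}/40$ per step. Since $\lambda h'k_0=o(1)$, at step $k+1$ we obtain
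$$G_j\ge\Lambda_{k+1}-\varepsilon'-4.$$

For the upper bound, split the terms of $G_j$ according to whether example $i$ has an open opposed gate at that step. If it does, one of its opposed coefficients gains $h'g_i$. These terms therefore total at most $\lambda mB_{k+1}\le\varepsilon'$.

Let $X\le G_j$ be the running sum of the other terms. They have $z_i\ge G_j-\varepsilon'$, so $\Delta X\le\lambda h'\min\{1,e^{\varepsilon'-X}\}$. Then $e^X$ gains at most $2\lambda h'e^{\varepsilon'}$ per step, and $X\le\Lambda_{k+1}+\varepsilon'+1$.

The two bounds prove (b) and close the induction. They also give, uniformly in $k$,
$$|\gamma_{j,s}-\Lambda_k|\le4+o(1+\Lambda_k).$$

**Test error.** For $k\ge K_dt_\mu$, we have $\Lambda_k\ge\log(1+K_d)\to\infty$. The signal margin is then $(1+o(1))\Lambda_k$. For a fresh noise patch, let $Z=\langle\boldsymbol\mu_f,\boldsymbol\xi\rangle d/\kappa\sim\mathcal N(0,1)$. The last bound of Lemma 4.1 and the identity $\sigma(x)-\sigma(-x)=x$ give
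$$\psi(\boldsymbol\xi)=\Lambda_kZ/\kappa+R,\qquad\mathbb E|R|\le o(\Lambda_k)+C(\beta+\delta B_k)=o(\Lambda_k).$$
Thus $yf(\mathbf W^{(k)},\mathbf x)/\Lambda_k$ differs from $1+yZ/\kappa$ by $o(1)$ in mean, uniformly in $k$. The error is therefore $\Phi(-\kappa)+o(1)$. ∎
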